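# When can Bellman's filtering equation be solved exactly?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman filter of Lange (2024) replaces the value function of a state-space model by a quadratic at each time step. This article asks for which models some other finite-dimensional family would solve Bellman's equation without error. For analytic models with non-degenerate but otherwise general state dynamics in $m$ dimensions, and with observations that may be missing, I prove a dichotomy. Either $2m^2+3m$ statistics always suffice, or the number required grows linearly with time. When the observations load on the whole state, the first case consists precisely of the linear Gaussian model, modified by a change of coordinates and a Doob-type transformation. With a scalar signal, no one-parameter exponential family other than the normal and inverse Gaussian can be soluble, whatever the dynamics. Missing data matter: a Poisson model is given whose exact one-dimensional solution they destroy. Finally, exact solubility of the mode neither implies nor follows from that of the Bayes filter.

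## 1 Introduction

### 1.1 Value functions in state-space models

Let a Markov state $\alpha_t\in\mathbb R^m$ have initial log density $\ell(a_1)$, and let $g(a,b)$ be the log density of a move from $a$ to $b$. Observations $y_t\in\mathbb R^l$ have log density $\ell(y_t|\alpha_t)$. A missing observation is written $y_t=*$, with $\ell(*|a):=0$. The value function is

$$V_t(a_t):=\max_{a_1,\dots,a_{t-1}}\Big\{\ell(a_1)+\sum_{s=1}^{t-1}g(a_s,a_{s+1})+\sum_{s=1}^t\ell(y_s|a_s)\Big\}. \tag{1}$$

Its argmax is the filtered mode $a_{t|t}$, and it obeys Bellman's equation

$$V_{t+1}(b)=\ell(y_{t+1}|b)+\max_a\{g(a,b)+V_t(a)\}. \tag{2}$$

Lange (2024) builds on the fact that linear Gaussian models keep $V_t$ quadratic, so that (2) becomes the Kalman filter (see also Whittle, 1996). For all other continuous-state models he approximates. This leaves a basic question open: is the approximation necessary? Maximisation is a more flexible operation than integration, so one might expect many models to have an exact parametric solution of their own.

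### 1.2 Primary contribution: A classification of soluble models

Theorem 1 shows that this expectation fails once the filter must cope with missing observations, as the Kalman filter does. The transition density is not assumed to be Gaussian, additive or log-concave, and no form is imposed on the candidate solution. Linear Gaussian structure is a conclusion of the theorem. Outside that structure, the number of statistics needed grows at a linear rate that is bounded below in terms of $m$ alone.

### 1.3 Secondary contribution: Complete data and the Bayes filter

With complete data, the classification persists for curved observation families. Theorem 2 shows that it also persists for scalar Gaussian autoregressive states, which covers all ten simulation designs in Lange (2024). It does not persist in general (Proposition 1). Proposition 2 shows that the class of soluble models differs from its Bayesian counterpart in both directions.

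### 1.4 Limitations of existing results

Existing classifications concern the conditional density. In continuous time, the Lie-algebraic approach of Brockett and Clark (1980) led to non-existence results (Hazewinkel and Marcus, 1982) and to the classification of estimation algebras of maximal rank (Yau and Hu, 2005). Lower rank is still being studied (arXiv:2612.24645). The transformation in Theorem 1 is the analogue of the one behind Beneš's (1981) filter.

In discrete time, Sawitzki (1981) and Ferrante and Runggaldier (1990) show that finite-dimensional filters require exponential families. Manton et al. (1999) and Runggaldier and Spizzichino (2001) construct examples. By Proposition 2, such results cannot simply be transferred to the mode.

Filtering by optimisation goes back to Mortensen (1968). To my recollection, the use of Poisson brackets in that continuous-time setting is due to Hijab (1980). Recent work on (2) develops approximations (e.g. arXiv:2509.05482), and I know of no classification for it.

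The passage from a Lie algebra to its leading Taylor terms, used below, is classical (Guillemin and Sternberg, 1964). Alekseevsky and Santi (2018) prove a related vanishing of cubic terms on four-dimensional symplectic spaces. Lemma 2 holds in every dimension, under a positivity condition that the filtering problem supplies.

## 2 Main idea: Counting the statistics in the value function

A *pattern* $w\in\{0,1\}^t$ records which observations are present. With *missing data*, all patterns are permitted. With *complete data*, only $(1,\dots,1)$ is permitted.

**Assumption 1 (Smoothness).** The functions $\ell(a_1)$, $g(a,b)$ and $\ell(y|a)$ are real-analytic on $\mathbb R^m$, $\mathbb R^{2m}$ and $Y\times\mathbb R^m$, where $Y\subset\mathbb R^l$ is open and connected.

For counts, the log density is read at real $y>0$. Some such convention is needed, since any record of integers can be encoded in a single number.

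**Assumption 2 (Regular mode).** There are $a^\circ$ and $y^\circ\in Y$ with the following property for every permitted pattern. For observed data near $y^\circ$ and $a_t$ near $a^\circ$, the maximum in (1) is attained. The maximiser tends to $(a^\circ,\dots,a^\circ)$ as the data tend to $y^\circ$ and $a_t\to a^\circ$. At this limit, the Hessian in $(a_1,\dots,a_{t-1})$ is nonsingular.

For example, take $\alpha_{t+1}=f(\alpha_t)+\eta_{t+1}$ with $f(a^\circ)=a^\circ$. Suppose that the initial and noise densities have well-separated, non-degenerate maxima at $a^\circ$ and $0$; heavy tails are allowed. Assumption 2 then holds if $\ell(y^\circ|\cdot)$ peaks at $a^\circ$ and $\sup_a\ell(y|a)$ is continuous at $y^\circ$. Indeed, the constant path maximises every term of (1) at once.

Data equal to $y^\circ$ at all observed times are called *reference data*. By the implicit function theorem, $V_t$ is analytic in its argument and in the data near $a^\circ$ and the reference data.

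**Definition 1 (Dimension).** Consider the derivatives of $V_t(\cdot)$ with respect to the components of the observed data. The dimension $d(w)$ is the dimension of their span, modulo constant functions, for generic data near the reference data.

By analyticity, the generic dimension is the maximal one, and it is attained on a dense open set. On a suitable $d(w)$-dimensional slice of the data, the map to $V_t$ modulo constants is injective. By invariance of domain, any continuous statistic that determines $V_t$ up to a constant therefore has at least $d(w)$ components.

**Remark 1.** Reporting only the mode saves nothing. Suppose that $a_{t+1|t+1}$ is a non-degenerate maximiser near $a^\circ$, as in the example above, and that $\partial^2\ell(y|a)/\partial a\,\partial y'$ has rank $m$ at $(y^\circ,a^\circ)$. As $y_{t+1}$ varies, this maximiser sweeps out an open set. Its first-order condition reveals the gradient of the second term in (2) on that set. This term also has dimension $d(w)$ (Supplement A). Hence the bound applies to the memory of any continuous recursive algorithm that returns exact modes.

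The proofs read the first-order conditions of (1) as a Hamiltonian system. If $d(w)$ stops growing, then future observations move the value function only in directions that past observations already provide. The same is then true of their Poisson brackets. The resulting Lie algebra contains, or is preserved by, a positive definite quadratic form built from the information in the observations. This forces it to be the Lie algebra of the Kalman filter.

## 3 Theory: Bounded dimension or linear growth

Write $\lambda(a):=\ell(y^\circ|a)$. Let $\mathcal S$ be the span of the constants and the functions $a\mapsto\partial\ell(y|a)/\partial y_i$, for $y\in Y$. At $(a^\circ,a^\circ)$, set $B:=g_{ab}$ and $A:=g_{aa}+g_{bb}+\nabla^2\lambda$.

**Assumption 3 (Non-degeneracy).**

(a) $B$ is invertible.

(b) $\ell(y|a)$ depends on $a$ only through a signal $\zeta=Za\in\mathbb R^k$, where either $k=m$ and $\zeta=a$, or $k=1$. The $\zeta$-gradients at $Za^\circ$ of the functions in $\mathcal S$ span $\mathbb R^k$.

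(c) The linearised first-order conditions $B'\delta_{s-1}+A\delta_s+B\delta_{s+1}=0$, $s\in\mathbb Z$, have no nonzero solution with $Z\delta_s\equiv0$.

Part (c) is an observability condition, which is automatic when $k=m$.

**Assumption 4 (Missing data or curvature).** At least one of the following holds at $Za^\circ$, with derivatives taken in $\zeta$.

(a) Missing data are permitted, and $\lambda$ has a negative definite Hessian.

(b) Some function in $\mathcal S$ has zero gradient and a definite Hessian.

Condition (b) is a form of statistical curvature (cf. Efron, 1975). It holds, for instance, for the Student's $t$ location family.

### 3.1 General state dynamics

**Theorem 1 (Dichotomy).** Let Assumptions 1–4 hold and set $N:=\binom{2m+3}{3}$. Exactly one of the following is true.

- **Bounded dimension:** $d(w)\le2m^2+3m$ for all permitted $w$.
- **Linear growth:** every permitted $w$ has a permitted continuation $w'$ of length $N$ with $d(ww')>d(w)$. In particular, some pattern of length $t$ has $d(w)\ge\lfloor t/N\rfloor$.

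The bounded case has the following structure.

1. There is an analytic local coordinate $x(\zeta)$ in which $\ell(y|a)-\lambda(a)$ is a polynomial of degree at most two for every $y\in Y$. With missing data, so is $\ell(y|a)$.
2. If $k=m$, the dimension is bounded if and only if
$$\ell(y|a)+g(a,b)=R_y\big(x(a)\big)+P\big(x(a),x(b)\big)+u(b)-u(a) \tag{3}$$
for all $a,b$ and all permitted $y$, including $y=*$ if data may be missing. Here $R_y$ and $P$ are polynomials of degree at most two, $u:\mathbb R^m\to\mathbb R$ is analytic, and $x:\mathbb R^m\to\mathbb R^m$ is analytic and nonsingular at $a^\circ$.

The proof is in Supplements A–E. Under (3), the terms in $u$ telescope along a path, and what remains between the end points is the quadratic objective of a Kalman filter in the coordinate $x$.

Linear growth is not confined to adversarial patterns. Suppose that observations go missing independently with probability $\rho\in(0,1)$. Each block of $N$ periods then raises the dimension with conditional probability at least $\min(\rho,1-\rho)^N$. Hence $\liminf_t d(w)/t>0$ almost surely.

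**Corollary 1 (Exponential families).** Let Assumptions 1–3 hold with missing data and $k=1$. Suppose that $\ell(y|a)=h(y)+s(y)\theta(\zeta)-\psi(\theta(\zeta))$, where $\psi$ is the cumulant function of a natural exponential family. Unless this family is normal or inverse Gaussian, up to an affine transformation, the dimension grows linearly.

Poisson, negative binomial, gamma, Weibull and Gaussian volatility observations are thus excluded for every link function, state dimension and transition density covered by the assumptions.

**Corollary 2 (Gaussian state noise).** Let Assumptions 1–4 hold with missing data and $k=m$. Suppose that $\alpha_{t+1}=f(\alpha_t)+\eta_{t+1}$ with $\eta_t\sim\mathrm N(0,Q)$ and $Q>0$. The dimension is bounded if and only if $f$ is affine and every $\ell(y|\cdot)$ is a polynomial of degree at most two.

### 3.2 Linear Gaussian state dynamics with complete data

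For a scalar Gaussian autoregression, Assumption 4 can be dropped.

**Theorem 2 (Complete data).** Let $m=1$ and $\alpha_{t+1}=c+T\alpha_t+\eta_{t+1}$, with $T\ne0$ and $\eta_t\sim\mathrm N(0,Q)$. Let Assumptions 1–3 hold with complete data. Unless every $\ell(y|\cdot)$ is a polynomial of degree at most two, the dimension at time $t$ is at least $\lfloor t/4\rfloor$.

The proof is in Supplement F. The theorem applies to the ten designs of Lange (2024), with $a^\circ=c/(1-T)$ and with $y^\circ$ an observation whose likelihood peaks at $a^\circ$. In the two dependence models, choose $2y_1y_2/(y_1^2+y_2^2)$ equal to the correlation at $a^\circ$. Take $y_1^2+y_2^2=2$ in the Gaussian case and $y_1^2+y_2^2=2(\nu-2)/\nu$ in the Student's $t$ case.

## 4 Application I: An exact filter that cannot skip an observation

Assumption 4 cannot be removed from Theorem 1. The following model is in the spirit of the conjugate constructions of Runggaldier and Spizzichino (2001).

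**Proposition 1 (A soluble count model).** Let $y_t$ be Poisson with intensity $e^{\alpha_t}$, let $\ell(a_1)=5a_1-2e^{a_1}+\text{constant}$, and let

$$g(a,b)=\tfrac12\log(2/\pi)+\tfrac12b-2e^b+3e^a-\tfrac98e^{2a-b}.$$

With complete data,

$$V_t(a)=\theta_ta-3e^a+\text{constant},\qquad\theta_1=5+y_1,\qquad\theta_{t+1}=\tfrac12(\theta_t+1)+y_{t+1}.$$

With missing data, the dimension grows linearly.

Here an exponentially weighted moving average of the counts gives the exact mode. Corollary 1 shows that no other transition density satisfying the assumptions would preserve exactness when observations are missing.

## 5 Application II: Optimisation versus integration

**Proposition 2 (Neither kind of solubility implies the other).** Let $m=1$, $x(a)=\operatorname{arsinh}a$ and $y_t\sim\mathrm N(x(\alpha_t),1)$. There are analytic initial and transition densities with each of the following properties.

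1. The Bayes filter is the Kalman filter for $x(\alpha_t)$, but with missing data the dimension of $V_t$ grows linearly.
2. $V_t$ has dimension at most one for every pattern, but with complete data the filtering density determines the entire record $y_1,\dots,y_t$.

Both propositions are proved in Supplement G.

## 6 Conclusion

Under the stated assumptions, an exact Bellman filter that tolerates missing observations must have the structure of the Kalman filter. In every other case, an exact solution needs memory proportional to the length of the sample. Approximation, as in Lange (2024), is then unavoidable. These results say nothing against the accuracy of such approximations.

The classification does not cover degenerate transitions, signals with $1<k<m$, or models without the reference point of Assumption 2. With complete data and uncurved observation families, Proposition 1 shows that further soluble models exist; I have not classified them. The constant $N$ is not optimised.

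## Supplement A: Phase space and Poisson brackets

Give $z=(a,p)\in\mathbb R^{2m}$ the bracket $\{f,\tilde f\}=f_a\cdot\tilde f_p-f_p\cdot\tilde f_a$. Define $G_y(a,p)=(b,p^+)$ by

$$p=-\nabla\ell(y|a)-g_a(a,b),\qquad p^+=g_b(a,b). \tag{A.1}$$

By Assumption 3(a), $G_y$ is an analytic local diffeomorphism, and $(a,b)$ are local coordinates on phase space. It preserves the bracket, because $p^+\cdot db-p\cdot da=d\{\ell(y|a)+g(a,b)\}$.

The *reference maps* are $G:=G_{y^\circ}$ and, with missing data, $G_*$. The constant path satisfies the first-order conditions, so the reference maps fix $z^\circ:=(a^\circ,g_b(a^\circ,a^\circ))$. With missing data it follows that $\nabla\lambda(a^\circ)=0$, and

$$G=G_*\circ K,\qquad K(a,p):=(a,p+\nabla\lambda(a)).$$

The first-order conditions of (1) read $z_1=(a_1,\nabla\ell(a_1))$ and $z_{s+1}=G_{y_s}(z_s)$. For fixed data, their solutions near the constant path form a family parametrised by $a_1$. By Assumption 2 and the implicit function theorem, every $a_s$ is also a coordinate on this family, and

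$$z_s=(a_s,\nabla\bar V_s(a_s)),\qquad\bar V_s:=V_s-\ell(y_s|\cdot).$$

Let $E_t$ be the span, as functions on the family, of $1$ and the $\partial\ell(y_s|a_s)/\partial y_{s,i}$ for observed $s\le t$. By the envelope theorem, these are the data derivatives of $V_t$ when written in the coordinate $a_t$. In the coordinate $a_{t+1}$, they are those of $\bar V_{t+1}$. Thus $\dim E_t=d(w)+1$ generically. Since $E_t\subset E_{t+1}$, extending a pattern never lowers $d$.

Let $\mathfrak f_n$ be the Lie algebra generated by the functions $\sigma\circ H$, where $\sigma\in\mathcal S$ and $H$ is a composition of fewer than $n$ reference maps. Then $\mathfrak f_{n+1}$ contains $\mathfrak f_n$, and it contains $\mathfrak f_n\circ H$ for each single reference map $H$.

**Lemma 1.** Let Assumptions 1, 2 and 3(a) hold. Suppose that $w$ has length $t$ and that $d(ww')=d(w)$ for all permitted $w'$ of length $n$. Let $\mathcal L\ni z^\circ$ be the graph of $\nabla\bar V_{t+1}$ for the reference data with pattern $w$. Then the restriction of $\mathfrak f_n$ to $\mathcal L$ is finite-dimensional.

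*Proof.* Write $v(a;y)=\bar V_{t+1}(a)$, and take generic data $y$ near the reference data. Continue them by $j<n$ reference values in any permitted pattern, followed by one observation $\tilde y$.

The resulting space $E_{t+j+1}$ has dimension at most $d(w)+1$. This holds for every $\tilde y\in Y$, since the relevant minors are analytic in $\tilde y$ and $Y$ is connected. Hence $E_{t+j+1}=E_t$. It follows that every generator $f$ of $\mathfrak f_n$ satisfies

$$f(a,\nabla v(a;y))=\xi_fv(a;y)+c_f(y), \tag{A.2}$$

where $\xi_f$ is a vector field in $y$. Locally in generic $y$, both $\xi_f$ and $c_f$ can be chosen analytic, by Cramer's rule.

Suppose that $f$ and $\tilde f$ satisfy (A.2). Applying $\xi_f$ to the identity for $\tilde f$ gives

$$\xi_f\xi_{\tilde f}v+\xi_fc_{\tilde f}=\tilde f_p\cdot\nabla(\xi_fv)=\tilde f_p\cdot\big(f_a+\nabla^2v\,f_p\big).$$

Subtract the same identity with $f$ and $\tilde f$ exchanged. The Hessian terms cancel, so $\{f,\tilde f\}$ satisfies (A.2) with the vector field $[\xi_f,\xi_{\tilde f}]$.

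All of $\mathfrak f_n$ therefore restricts into $E_t$. Any $d(w)+2$ of its elements are linearly dependent on the graph of $\nabla v(\cdot;y)$ for generic $y$. By continuity, the same is true at the reference data. ∎

## Supplement B: Lemma excluding cubic terms

**Lemma 2.** Let $\mathfrak p=\bigoplus_j\mathfrak p_j$ be a Lie algebra of polynomials on $\mathbb R^{2m}$, graded by degree and containing all polynomials of degree at most one. Suppose that $\{h,\mathfrak p\}\subset\mathfrak p$ for a positive definite quadratic form $h$. Suppose also that, for some $J$, all $\mathfrak p_j$ with $j>J$ vanish on a Lagrangian subspace $\Lambda$. Then $\mathfrak p_j=0$ for $j\ge3$.

*Proof.* **The degrees are bounded.** The linear Hamiltonian flow of $h$ preserves each $\mathfrak p_j$. For $j>J$, these spaces therefore vanish on every image of $\Lambda$ under the flow.

The images span $\mathbb R^{2m}$. Indeed, the symplectic complement of their span is invariant under the flow and lies in $\Lambda$. For $z$ in this complement, $2h(z)=\pm\omega(X_hz,z)=0$, where $\omega$ is the symplectic form and $X_h$ the vector field of $h$. So $z=0$.

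Choose a basis $v_1,\dots,v_{2m}$ from these images, with coordinates $z_i$. Consider a monomial $z_i^jz^\beta$, with $\beta_i=0$, in a homogeneous $f\in\mathfrak p$. Its coefficient is $(\partial^\beta f)(v_i)/\beta!$. Brackets with linear forms are derivatives, so $\partial^\beta f\in\mathfrak p_j$. The coefficient thus vanishes if $j>J$. Hence $\deg f\le2mJ$.

**The top degree is at most two.** Suppose that the top degree is $j\ge3$, and take $0\ne f\in\mathfrak p_j$. Then $\{f,\{f,h\}\}\in\mathfrak p_{2j-2}=0$. So $h$ is an affine function of time along every trajectory of the Hamiltonian flow of $f$. As $h$ is positive definite, the trajectories exist for all times, $h$ is constant along them, and they are bounded.

Bracketing with $f$ raises degrees, so sufficiently many brackets annihilate every coordinate function. The trajectories are therefore polynomial in time. Being bounded, they are constant. Hence $f=0$, a contradiction. ∎

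## Supplement C: Stabilisation of the Lie algebra

Centre phase space at $z^\circ$. For a Lie algebra $\mathfrak f$ of analytic germs, let $\mathfrak f^{(j)}$ be the space of degree-$j$ Taylor terms of those elements that vanish to order at least $j$. Then $\{\mathfrak f^{(i)},\mathfrak f^{(j)}\}\subset\mathfrak f^{(i+j-2)}$.

Assumption 4 supplies a function $e(\zeta)$ with a non-degenerate local minimum of zero at $Za^\circ$. In case (a), take $e=\lambda(a^\circ)-\lambda$. In case (b), take $e\in\mathcal S$.

By Assumption 3(c) and the Cayley–Hamilton theorem, the differentials of $\zeta\circ G^i$, $0\le i<2m$, span all linear forms. This has two consequences:

- $\mathfrak f_n^{(1)}$ contains all linear forms when $n\ge2m$.
- The quadratic part $h$ of $\sum_{i<2m}e\circ G^i$ is positive definite.

**Lemma 3.** Let Assumptions 1–4 hold, and suppose that the restriction of $\mathfrak f_N$ to $\mathcal L$ is finite-dimensional. Then there is a finite-dimensional Lie algebra $\mathfrak g$ of analytic germs such that:

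- $\mathfrak g$ contains $\mathcal S$ and $e$, and with missing data also $\lambda$;
- $\mathfrak g\circ H=\mathfrak g$ for each reference map $H$;
- $\mathfrak g^{(1)}$ contains all linear forms, and $\mathfrak g^{(j)}=0$ for $j\ge3$.

*Proof.* The integer $\dim\mathfrak f_n^{(2)}+\dim\mathfrak f_n^{(3)}$ is nondecreasing in $n$ and at most $N-2m-1$. It therefore takes the same value at $n$ and $n+1$ for some $2m\le n<N$. Put $\mathfrak f=\mathfrak f_n$. For $j\le3$, the space $\mathfrak f^{(j)}=\mathfrak f_{n+1}^{(j)}$ is invariant under the linearised reference maps.

These spaces are also invariant under bracketing with $h$. In case (b), this is because $h\in\mathfrak f^{(2)}$. In case (a), they are invariant under the shear $dK$. For a polynomial $f$, the composition $f\circ(dK)^i$ is polynomial in $i$, so invariance extends to real $i$. Differentiating at $i=0$ gives invariance under bracketing with the quadratic part of $e$. Conjugating by powers of $dG$ and summing gives the claim.

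Let $\mathfrak p$ be generated by the $\mathfrak f^{(j)}$ with $j\le3$, and let $\Lambda$ be the tangent space of $\mathcal L$ at $z^\circ$. If an element of $\mathfrak f^{(j)}$ is nonzero on $\Lambda$, then some element of $\mathfrak f$ vanishes on $\mathcal L$ to order exactly $j$. A finite-dimensional space of germs has only finitely many such orders. Lemma 2 thus gives $\mathfrak f^{(3)}=0$, and hence $\mathfrak f_{n+1}^{(3)}=0$.

Taking derivatives shows that all higher leading terms of both algebras vanish as well. Their elements are therefore determined by their Taylor polynomials of degree two. Comparing dimensions, $\mathfrak f=\mathfrak f_{n+1}$ is finite-dimensional and $\mathfrak f\circ H=\mathfrak f$.

Let $\mathfrak g$ consist of all analytic germs $\phi$ with $\{\phi,\mathfrak f\}\subset\mathfrak f$. This is a Lie algebra that contains $\mathfrak f$ and is invariant under the reference maps. It is finite-dimensional, because only constants commute with all of $\mathfrak f$.

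With missing data, $\mathfrak f\circ K=\mathfrak f$. So for $f\in\mathfrak f$ and integer $i$,

$$f(a,p+i\nabla\lambda(a))=\sum_rc_r(i)f_r,$$

where the $f_r$ form a basis of $\mathfrak f$. Since $\nabla\lambda(a^\circ)=0$, each Taylor coefficient on the left is polynomial in $i$. So are the $c_r$, which depend linearly on the coefficients of degree at most two. The identity therefore holds coefficientwise for real $i$. Differentiating at zero gives $\{\lambda,f\}\in\mathfrak f$, so $\lambda\in\mathfrak g$.

In both cases $e\in\mathfrak g$, whence $h\in\mathfrak g^{(2)}$. Lemma 2 applied to $\bigoplus_j\mathfrak g^{(j)}$ completes the proof. ∎

## Supplement D: Construction of the Kalman coordinates

**Lemma 4.** In the setting of Lemma 3, there are analytic canonical coordinates $(x_i,\pi_i)_{i\le m}$, centred at $z^\circ$, in which the reference maps are linear and all elements of $\mathfrak g$ are polynomials of degree at most two. If $k=m$, the $x_i$ depend on $a$ alone. If $k=1$, some linear combination of the coordinates is an analytic local coordinate for $\zeta$.

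*Proof.* Let $\mathfrak h\subset\mathfrak g$ consist of the elements that vanish to second order. By Lemma 3, taking quadratic parts is an injective Lie homomorphism on $\mathfrak h$. I identify elements of $\mathfrak h$ with these parts.

**Step 1: There are linear canonical coordinates $(\mu,\nu)$ such that $\mathfrak h$ contains $e_+=\frac12|\mu|^2$ and $e_-=\frac12|\nu|^2$.**

Let $k=m$. The components of $a$ commute, as do those of $a\circ G$, and together they form coordinates. Simultaneous diagonalisation gives $(\mu,\nu)$ with $\mu$ linear in $a$, $e=e_+$ and $e\circ G=\frac12\sum c_i\nu_i^2$, where $c_i>0$. Bracketing with $\{e,e\circ G\}=\sum c_i\mu_i\nu_i$ multiplies $\nu_i^2$ by $2c_i$. A suitable polynomial in this operator maps $e\circ G$ to $e_-$.

Let $k=1$. The set $\Sigma$ of linear forms $\gamma$ with $\gamma^2\in\mathfrak h$ spans all linear forms, as one sees from the $e\circ G^i$. Choose $\mu_1,\nu_1\in\Sigma$ with $\{\mu_1,\nu_1\}=1$. Then $\mathfrak h$ contains all quadratic forms in $(\mu_1,\nu_1)$.

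Split any $\gamma\in\Sigma$ as $\gamma'+\gamma''$, with $\gamma'$ in this plane and $\gamma''$ commuting with it. The component of $\gamma^2$ with odd eigenvalues under bracketing with $\mu_1\nu_1$ is $2\gamma'\gamma''$, which therefore lies in $\mathfrak h$. Hence $\gamma''\in\Sigma$. By induction, $\mathfrak h$ contains $\mu_i^2$, $\mu_i\nu_i$ and $\nu_i^2$ for every $i$.

**Step 2: Weights.**

The elements $e_+$, $e_-$ and $\kappa=\{e_+,e_-\}=\mu\cdot\nu$ span a copy of $\mathfrak{sl}_2$. Hence $f\mapsto\{f,\kappa\}$ is diagonalisable on $\mathfrak g$. Call its eigenvalues *weights*; they add under brackets.

The weights on $\mathfrak h$ are $0$ and $\pm2$, and those on linear forms are $\pm1$. So $\mathfrak g=\mathbb R\oplus\mathfrak m\oplus\mathfrak h$, where $\mathfrak m$ is the part of odd weight. Taking linear parts is an isomorphism of $\mathfrak h$-modules from $\mathfrak m$ to the linear forms. Let $x_i,\pi_i\in\mathfrak m$ have linear parts $\mu_i,\nu_i$. Then

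$$\{e_+,x_i\}=0,\qquad\{e_+,\pi_i\}=x_i,\qquad\{e_-,x_i\}=-\pi_i,\qquad\{e_-,\pi_i\}=0.$$

**Step 3: The functions $(x,\pi)$ are canonical coordinates.**

Let $k=m$. I use the following observation twice.

> (∗) If $r_1,\dots,r_m\in\mathfrak h$ have weight zero, commute with $e_+$, and satisfy $\{x_i,r_j\}=\{x_j,r_i\}$, then they vanish.

To see this, write $r_j=\sum_{p,i}M_{pij}\mu_p\nu_i$. Commuting with $e_+$ makes $M$ antisymmetric in $(p,i)$. The last condition makes it symmetric in $(i,j)$. Such an array is zero.

Take $\sigma_i\in\mathcal S$ vanishing at $z^\circ$, with linear part $\mu_i$. These functions commute with each other and with $e=e_+$, since all depend on $a$ alone. Thus $\sigma_i-x_i\in\mathfrak h$ commutes with $e_+$, which rules out a component of weight $-2$. Write $\sigma_i=x_i+r_i+\tilde r_i$, with $r_i$ and $\tilde r_i$ of weights $0$ and $2$.

The weight-one part of $\{\sigma_i,\sigma_j\}=0$ gives $r_i=0$, by (∗). The weight-two part then gives $\{x_i,x_j\}=0$. Bracketing twice with $e_-$ yields $\{\pi_i,\pi_j\}=0$.

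Now fix $j$. The elements $\{x_i,\pi_j\}-\delta_{ij}$ lie in $\mathfrak h$, have weight zero and commute with $e_+$. By the Jacobi identity they satisfy the last condition of (∗), so they vanish.

Finally, $\{x_i,\sigma_j\}=\{x_i,\tilde r_j\}=0$, as there is no weight three. The $\sigma_j$ are coordinates for $a$, so $x_i$ does not depend on $p$.

Let $k=1$. The element $\{x_i,\pi_i\}-1\in\mathfrak h$ commutes with every $\mu_j^2$ and $\nu_j^2$, so it vanishes. For $i\ne j$, the eigenvalues under $\mu_i\nu_i$ and $\mu_j\nu_j$ force $\{x_i,x_j\}=c\mu_i\mu_j$ for some $c$. Bracketing with $\nu_i^2$ gives $\{\pi_i,x_j\}=c\nu_i\mu_j$. By the Jacobi identity,

$$0=\{\{x_i,\pi_i\},x_j\}=\{x_i,\{\pi_i,x_j\}\}-\{\pi_i,\{x_i,x_j\}\}=2c\,x_j.$$

Hence $c=0$. Bracketing $\{\pi_i,x_j\}=0$ with $\nu_j^2$ gives $\{\pi_i,\pi_j\}=0$.

**Step 4: Conclusion.**

The space $\mathbb R\oplus\mathfrak m$ is now an ideal of $\mathfrak g$. So the partial derivatives in $(x,\pi)$ of any $f\in\mathfrak g$ are affine, and $f$ is a polynomial of degree at most two.

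For a reference map $H$, the space $\mathfrak m\circ H$ is an $\mathfrak h$-invariant complement of $\mathfrak h$ among the elements vanishing at $z^\circ$. It is isomorphic to the quotient by $\mathfrak h$, so it has only odd weights. Hence $\mathfrak m\circ H=\mathfrak m$, which says that $H$ is linear.

If $k=1$, then $e$ is a nonnegative quadratic form of rank one in $(x,\pi)$, and hence the square of a linear form. It is also the square of an analytic local coordinate for $\zeta$. The two square roots agree up to sign. ∎

## Supplement E: Proof of Theorem 1 and its corollaries

The two alternatives exclude each other. Suppose that linear growth fails. Then Lemma 1 applies with $n=N$, and so do Lemmas 3 and 4.

**Part 1.** By Lemma 4, a function of $\zeta$ that lies in $\mathfrak g$ is a polynomial of degree at most two in the new signal coordinate. This covers $\mathcal S$ and, with missing data, $\lambda$. Integrating in $y$ covers $\ell(y|\cdot)-\lambda$.

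**The bound.** The map $G_y$ is $G$ preceded by a time-one Hamiltonian flow of $\pm\{\ell(y|\cdot)-\lambda\}$. This flow is affine in $(x,\pi)$. So each $z_s$ is affine in $z_1$ in these coordinates. Every element of $E_t$ is therefore a polynomial of degree at most two in the $2m$ coordinates of $z_1$. Hence $d(w)\le\binom{2m+2}{2}-1=2m^2+3m$.

**Part 2, necessity.** The form $p\cdot da-\pi\cdot dx$ is closed and has no $dp$ component, so it equals $du(a)$ for some $u$. Write $(x^+,\pi^+)=(x,\pi)\circ G$. By (A.1),

$$\pi^+\cdot dx^+-\pi\cdot dx=d\{\lambda(a)+g(a,b)-u(b)+u(a)\}.$$

Since $G$ is linear and $(x,x^+)$ are coordinates, $\pi$ and $\pi^+$ are linear in $(x,x^+)$. The expression in braces is therefore a polynomial of degree at most two in $(x(a),x(b))$. Together with part 1, this gives (3) near $a^\circ$. In particular,

$$g(a,b)-g(a,a^\circ)-g(a^\circ,b)+g(a^\circ,a^\circ)=x(a)'Cx(b), \tag{E.1}$$

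with $C$ invertible. Choosing $m$ values of $b$ with linearly independent $x(b)$ extends $x$ analytically to $\mathbb R^m$. Setting $a=a^\circ$ in (3) then extends $u$. The identity (3) extends by analyticity.

**Part 2, sufficiency.** Under (3), the first-order conditions at interior times are a linear recurrence in the $x(a_s)$. Its outer coefficients are invertible, by Assumption 3(a). So every $x(a_s)$ is affine in $(x(a_1),x(a_2))$, and the same count bounds $d(w)$. ∎

*Proof of Corollary 1.* Assumption 3(b) makes $s$ nonconstant and $\theta'(Za^\circ)\ne0$. As $\lambda'=0$ there, $\lambda''=-\psi''\theta'^2<0$, so Assumption 4(a) holds. If the dimension is bounded, both $\theta$ and $\psi(\theta)$ are polynomials of degree at most two in $x$.

If $\theta$ is affine in $x$, then $\psi$ is quadratic. Otherwise $\psi(\theta)$ equals an affine function minus $c|\theta-\theta_0|^{1/2}$ on an interval, with $c>0$ by strict convexity. These are the normal and inverse Gaussian cumulant functions, up to affine transformations. A cumulant function on an interval determines the family. ∎

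*Proof of Corollary 2.* The left side of (E.1) is $(f(a)-f(a^\circ))'Q^{-1}(b-a^\circ)$. Varying $a$ shows that $x$ is affine, and then so is $f$. Part 1 gives the claim about $\ell(y|\cdot)$. The converse is (3) with $x(a)=a$ and $u=0$. ∎

## Supplement F: Proof of Theorem 2

Suppose that the dimension is unchanged over four consecutive periods. By Lemma 1, the restriction of $\mathfrak f_4$ to $\mathcal L$ is finite-dimensional. Write $a_j=a\circ G^j$; each of these is a coordinate on the curve $\mathcal L$. By (A.1), $\{a_j,a_{j+1}\}=-Q/T$ and

$$(Q/T)\,\lambda'(a_j)=-a_{j-1}-a_{j+1}+(T+1/T)a_j+\text{constant}. \tag{F.1}$$

**Claim.** *If $\sigma$ is analytic on $\mathbb R$ and $\sigma(a_j),\sigma(a_{j+1})\in\mathfrak f_4$, then $\sigma$ is a polynomial of degree at most two.*

Assume that $\sigma'$ is nonconstant. Repeated brackets show that $\sigma'(a_j)^n\sigma^{(n)}(a_{j+1})\in\mathfrak f_4$ for all $n\geq0$. On $\mathcal L$, write $a_j=s$ and $a_{j+1}=\beta(s)$. The functions $\sigma'(s)^n\sigma^{(n)}(\beta(s))$ then span a finite-dimensional space of analytic functions.

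Choose $s_0$ and an interval on which $|\sigma'(s)|<|\sigma'(s_0)|$. By analyticity, evaluation at $s_0$ on this space is a linear combination of evaluations at finitely many points $s_i$ of the interval. Summing Taylor series in $\tau$ and using analyticity on $\mathbb R$,

$$\sigma\big(\beta(s_0)+\tau\sigma'(s_0)\big)=\sum_ic_i\,\sigma\big(\beta(s_i)+\tau\sigma'(s_i)\big),\qquad\tau\in\mathbb R.$$

Equivalently, $\sigma(z)=\sum_ic_i\sigma(\rho_iz+b_i)$ with all $|\rho_i|<1$. On a large interval that these contractions map into itself,

$$\sup|\sigma^{(n)}|\le\Big(\sum_i|c_i||\rho_i|^n\Big)\sup|\sigma^{(n)}|.$$

So $\sigma^{(n)}=0$ for large $n$, and $\sigma$ is a polynomial.

Suppose that its degree is $n\ge3$. If $\phi(a_j)\in\mathfrak f_4$, bracketing $\sigma(a_{j+1})$ with it $n$ times gives $\phi'(a_j)^n\in\mathfrak f_4$. Starting from $\phi=\sigma$, this produces polynomials in $a_j$ of unbounded degree. That contradicts finite dimension on $\mathcal L$ and proves the claim.

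Thus $\mathcal S$ consists of polynomials of degree at most two. It remains to treat $\lambda$. Take a nonconstant $\sigma\in\mathcal S$.

- If $\sigma$ is affine, then $a_0,\dots,a_3\in\mathfrak f_4$. By (F.1), $\lambda'(a_1),\lambda'(a_2)\in\mathfrak f_4$, so $\lambda$ has degree at most three by the claim. A cubic term would make the maximum defining $V_3$ infinite, contrary to Assumption 2.
- Otherwise we may take $\sigma(a)=(a-a_*)^2$. Then $\mathfrak f_4$ contains the products $(a_j-a_*)(a_{j+1}-a_*)$ for $j\le2$. Multiplying (F.1) by $a_j-a_*$ shows that $(a_j-a_*)(\lambda'(a_j)-c')\in\mathfrak f_4$ for $j=1,2$ and some constant $c'$. By the claim, $\lambda'$ is affine.

Hence every $\ell(y|\cdot)$ has degree at most two. For any other model, the dimension rises in every block of four periods. ∎

## Supplement G: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The identity

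$$\int_0^\infty r^{-1/2}e^{-2r-\gamma/r}\,dr=\sqrt{\pi/2}\;e^{-2\sqrt{2\gamma}},$$

with $r=e^b$ and $\gamma=\frac98e^{2a}$, shows that $e^{g(a,\cdot)}$ is a density. If $V_t$ has the stated form, the terms $\pm3e^a$ cancel in (2). For $\theta>0$,

$$\max_a\big\{\theta a-\tfrac98e^{2a-b}\big\}=\tfrac12\theta b+\text{constant}.$$

The recursion follows by induction.

In the variables $r_s=e^{a_s}$, the objective in (1) is concave with negative definite Hessian. With $y^\circ=4$, the constant path $r_s=4$ is stationary for every pattern: at that path, $g_a=3$, $g_b=-3$, the initial log density has slope $-3$, and $\lambda'=0$. So Assumption 2 holds with missing data. Assumptions 1 and 3 are immediate, and Corollary 1 applies. ∎

*Proof of Proposition 2.* Let $\varphi$ be the standard normal density, and note that $da=\cosh x\,dx$.

**Part 1.** Let $x(\alpha_1)\sim\mathrm N(0,1)$, and let $x(\alpha_t)$ be a Gaussian autoregression with coefficient $1/3$ and unit innovation variance. Then

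$$g(a,b)=\log\varphi\big(x(b)-x(a)/3\big)-\log\cosh x(b).$$

The objective in (1) is strongly concave in the $x(a_s)$, and Assumptions 1–4 hold with $a^\circ=y^\circ=0$. By (E.1), any coordinate in (3) is affine in $x$. Taking $y=*$ and $a=b$ in (3) would then make $\log\cosh x$ a polynomial. So the dimension grows linearly.

**Part 2.** Given a probability measure $\mu$ on $[-\frac12,\frac12]$, form the measure

$$\tfrac12\sum_\pm\int e^{(v\pm1)^2/2}\,\delta_{(v\pm1)/3}\,\mu(dv)$$

and normalise it. This defines a weakly continuous map of a compact convex set into itself, which has a fixed point by the Schauder–Tychonoff theorem. For that fixed point, the positive analytic function $\chi(x)=\int e^{vx}\mu(dv)$ satisfies

$$\int\varphi(x'-x/3)\cosh(x')\chi(x')\,dx'=c\,\chi(x)$$

for some $c>0$. Hence

$$e^{g(a,b)}:=\varphi\big(x(b)-x(a)/3\big)\,\frac{\chi(x(b))}{c\,\chi(x(a))}$$

is a transition density. Take the initial density proportional to $\varphi(x(a))\chi(x(a))$.

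The factors $\chi$ telescope. So $V_t$ equals $\log\chi(x(a))$ plus the value function of a scalar Kalman filter, and its dimension is at most one.

With complete data, let $\mathrm N(M,\Sigma)$ be that Kalman model's posterior for the path $(x_1,\dots,x_t)$. Here $M=\Sigma y$, and $\Sigma$ does not depend on $y$. The true posterior carries the extra factor $\chi(x_t)\prod_s\cosh x_s$. The filtering density of $x_t$, divided by $\chi$, is therefore proportional to

$$\sum_{\epsilon\in\{-1,1\}^t}\exp\big(\epsilon'M+\tfrac12\epsilon'\Sigma\epsilon\big)\;\mathrm N\big(x_t;\,M_t+(\Sigma\epsilon)_t,\,\Sigma_{tt}\big).$$

The ratio $\Sigma_{st}/\Sigma_{s+1,t}$ is the smoothing gain $(P_s/3)/(1+P_s/9)$, where $P_s<1$ is the filtered variance. It lies in $(0,\frac13)$. Hence the $2^t$ centres are distinct, and their order does not depend on $y$.

Finite Gaussian location mixtures are identifiable. The filtering density thus determines the ratios of the weights, which determine $M$ and hence $y=\Sigma^{-1}M$. ∎
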